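# A Short Proof of Optimality in Off-Policy Evaluation from Multiple Logging Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kallus, Saito and Uehara determined the smallest variance with which a policy can be evaluated from fixed-size datasets collected by several logging policies. Their finite-sample bound rests on a variance decomposition, and their asymptotic bound on tangent spaces and the convolution theorem. We derive both from one application of the Cauchy–Schwarz inequality. The idea is to perturb the environment so that the law of an observation moves exactly linearly, by the same factor under every policy. The lower bounds need only weak overlap, allow general contexts and actions, and use no theorem of efficiency theory. The same perturbation identifies the efficient influence function for known and unknown loggers at once.

## 1 Introduction

When trying out a decision policy is expensive or unsafe, its value has to be estimated from the records of earlier policies. This is off-policy evaluation (OPE). With a single logging policy, the best possible precision and the doubly robust estimators that reach it are well understood (Hahn, 1998; Dudík et al., 2014; Jiang and Li, 2016).

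Records often come from several loggers, each contributing a fixed number of observations. Agarwal et al. (2017) found that two natural importance sampling estimators for such data cannot be ranked. Kallus, Saito and Uehara (2021), henceforth KSU, showed that a doubly robust estimator built on the pooled logging policy is optimal. Its scaled variance $V^*$ is both the finite-sample minimum over a large class of unbiased estimators and the asymptotic minimum over all regular estimators. This remains the benchmark for work on multiple loggers (Biswas and Zhu, 2026; Huh and Seo, 2026).

This paper gives an elementary proof of that result. First, we construct an explicit perturbation of the environment and prove one inequality about it (Section 3.1). Second, we apply the inequality to an estimator and obtain KSU's Theorem 1 (Section 3.2). Third, we apply it to a clipped estimator and obtain the bound for regular estimators; the same perturbation gives the efficient influence function of their Theorems 4 and 5 (Section 3.3). Finally, for completeness, we show by the usual cross-fitting argument that a feasible estimator attains the bound (Section 4). All proofs are in the Appendix.

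## 2 Background

We fix notation and then review the existing proofs.

### 2.1 Problem Setup

An *environment* consists of a context distribution $p_S$ and a reward distribution $p_{R\mid S,A}$ on $[0,R_{\max}]$. Contexts and actions may be discrete or continuous, and policies are written as densities with respect to a base measure. A policy $\pi$ generates $(s,a,r)$ with law
$$P_\pi=p_S(s)\,\pi(a\mid s)\,p_{R\mid S,A}(r\mid s,a),$$
whose expectation and variance we denote by $\mathbb E_\pi$ and $\operatorname{var}_\pi$. The estimand is $J=\mathbb E_{\pi^e}[r]$ for a given evaluation policy $\pi^e$. Write $g(s,\pi)$ for the mean of $g(s,a)$ over $a\sim\pi(\cdot\mid s)$, and set
$$q(s,a)=\mathbb E[r\mid s,a],\qquad \sigma^2(s,a)=\operatorname{var}[r\mid s,a],\qquad v(s)=q(s,\pi^e).$$

The data $\mathcal D$ are independent observations $X_i\sim P_{\pi_{k_i}}$, $i=1,\dots,n$. The labels $k_i$ are fixed, and logger $k\in\{1,\dots,K\}$ contributes $n_k\ge1$ observations. Let $\rho_k=n_k/n$, let $\pi_*=\sum_k\rho_k\pi_k$, and let $\mathbb E_n$ denote the sample average. Unsubscripted moments refer to the data. For asymptotics we take $N=mn$ observations in the same proportions and let $m\to\infty$. The finite-sample setting is $m=1$.

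**Assumption 1 (Weak Overlap).** $\pi^e(\cdot\mid s)\ll\pi_*(\cdot\mid s)$ for every $s$.

We may then take $\pi_*>0$ wherever $\pi^e>0$ and put $w=\pi^e/\pi_*$, with $0/0=0$. We will repeatedly use
$$\sum_k\rho_k\mathbb E_{\pi_k}[f]=\mathbb E_{\pi_*}[f],\qquad \mathbb E_{\pi_*}[wf]=\mathbb E_{\pi^e}[f].$$
The quantity to be proved optimal is
$$V^*=\mathbb E_{\pi_*}[w^2\sigma^2]+\operatorname{var}_{p_S}[v]\in[0,\infty].$$

### 2.2 Previous Work and Existing Proofs

KSU prove their two lower bounds separately. For the finite-sample bound, they split the variance into three terms and optimize over weights and control variates. For the asymptotic bound, they regard all of $\mathcal D$ as one observation, compute a gradient, compute the tangent spaces for known and for unknown loggers, and invoke the convolution theorem (van der Vaart, 1998, Theorem 25.20). They note that this theory also implies the finite-sample bound.

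Two later arguments treat finitely many actions under more general, adaptive designs. Armstrong (2022) proves local asymptotic normality along a least favorable submodel and then appeals to asymptotic decision theory. Li and Simchi-Levi (2026, Theorem 1) come closest to our approach. They prove a Cramér–Rao bound at the average propensity for locally unbiased estimators, starting from the iid efficient influence function and assuming propensities bounded away from zero. Their asymptotic version bounds the limiting scaled variance under a bias condition. KSU's theorem concerns the variance of the limit law, which can be smaller.

Our tools are classical. The Cauchy–Schwarz step is that of Hammersley (1950) and Chapman and Robbins (1951). We perturb along a truncation of the influence function of Hahn (1998) and KSU. Truncated linear tilts give finite-sample bounds in Hansen (2022). Deriving asymptotic bounds from finite-sample inequalities through truncation goes back at least to Brown (1992) and Liu and Brown (1993); see Takatsu and Kuchibhotla (2024) for a related approach to local minimax bounds. What we add is a choice of tilt for which these tools give KSU's bounds directly, without a likelihood expansion, a tangent space, or the convolution theorem.

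## 3 Optimality

We state one lemma and then apply it to two classes of estimators.

### 3.1 A Linear Perturbation of the Environment

For $M>0$, let $w_M=\min(w,M)$ and define
$$\psi=w(r-q)+v-J,\qquad \psi_M=w_M(r-q)+v-J,$$
$$V_M=\mathbb E_{\pi_*}[w\,w_M\,\sigma^2]+\operatorname{var}_{p_S}[v]<\infty.$$
By monotone convergence, $V_M\uparrow V^*$. If $w$ is bounded, a single large $M$ gives $\psi_M=\psi$ and $V_M=V^*$. Since $r-q$ is centered given $(s,a)$,
$$\mathbb E[\psi_M\mid s,a]=v-J,\qquad \mathbb E_\pi[\psi_M]=0\ \text{ for every }\pi,\qquad \mathbb E_{\pi_*}[\psi_M^2]\le V_M.\tag{1}$$

Leave all policies unchanged, and *tilt* the environment to
$$p_S^t=\{1+t(v-J)\}\,p_S,\qquad p^t_{R\mid S,A}=\frac{1+t\psi_M}{1+t(v-J)}\,p_{R\mid S,A}.\tag{2}$$
Write $P^t_\pi$, $\mathbb E^t$ and $J_t$ for the laws, expectations and policy value after tilting.

**Lemma 1.** *Suppose Assumption 1 holds and $|t|<1/\{(M+1)R_{\max}\}$. Then (2) is an environment, and*
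$$J_t=J+tV_M.\tag{3}$$
*Moreover, every statistic $T$ of the $N$ observations with finite variance satisfies*
$$\big(\mathbb E^t[T]-\mathbb E[T]\big)^2\le\operatorname{var}[T]\,\big(e^{Nt^2V_M}-1\big).\tag{4}$$

The denominator in (2) is chosen to cancel the tilt of the contexts, so that $P^t_\pi=(1+t\psi_M)P_\pi$ for every $\pi$. Using this for $\pi^e$ gives (3), and using it for the loggers gives (4). It also explains why logger identities do not help: the likelihood ratio between the two environments does not involve them.

### 3.2 The Class of Unbiased Estimators

KSU consider the estimators
$$\Gamma(\mathcal D;h,g)=\mathbb E_n\big[h(k,s,a)\,\pi^e(a\mid s)\{r-g(s,a)\}+g(s,\pi^e)\big],$$
where $g(s,\pi^e)$ is well defined and the weights satisfy
$$\sum_k\rho_k\,\pi_k(a\mid s)\,h(k,s,a)=1\quad\text{whenever }\pi^e(a\mid s)>0.\tag{5}$$
The functions $h$ and $g$ may be chosen with knowledge of the true environment. They are held fixed when we tilt it. A variable that is not square-integrable is assigned infinite variance.

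**Theorem 1** (KSU, Theorem 1). *Under Assumption 1, every $\Gamma(\mathcal D;h,g)$ has variance at least $V^*/n$, and $\Gamma(\mathcal D;1/\pi_*,q)$ has variance exactly $V^*/n$.*

The proof uses the form of $\Gamma$ only to check that it stays unbiased under (2). The same lower bound therefore holds for every statistic that is unbiased in all environments, whether or not it is a sample average.

### 3.3 The Class of Regular Estimators

There are two models. With *known loggers*, the environment varies freely. With *unknown loggers*, the $\pi_k$ vary as well, subject to Assumption 1.

We use the same parametric submodels as KSU and call them *paths*. A path passes through the truth at $t=0$. There, $p_S$, $\pi_k$ and $p_{R\mid S,A}$ have scores $\alpha(s)$, $\gamma_k(s,a)$ and $\beta(s,a,r)$ that are square-integrable under the data distribution, and $J_t$ can be differentiated under the integral sign. Thus
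$$\mathbb E[\alpha]=\mathbb E_{\pi_k}[\gamma_k\mid s]=\mathbb E[\beta\mid s,a]=0,\qquad \dot J=\mathbb E_{\pi^e}[r(\alpha+\beta)].\tag{6}$$
With known loggers, $\gamma_k=0$. The score of $\mathcal D$ is $\ell=\sum_{i=1}^n(\alpha+\gamma_{k_i}+\beta)(X_i)$. The tilt (2) is a path in both models, with the bounded scores $\alpha=v-J$, $\gamma_k=0$ and $\beta=w_M(r-q)$.

An estimator sequence $\hat J$ is *regular* with limit $L$ if, for every path and every real $\tau$,
$$\sqrt N(\hat J-J_t)\xrightarrow{d}L\quad\text{when the data are drawn at }t=\tau/\sqrt N.$$
A *gradient* is a centered, square-integrable $G(\mathcal D)$ with $\mathbb E[G\ell]=\dot J$ on every path. The *efficient influence function* (EIF) is the gradient of least $L_2$ norm, and the *efficiency bound* is $n$ times its variance.

**Theorem 2** (KSU, Theorems 4 and 5, and their consequence through Theorem 3). *Under Assumption 1, the following hold in both models.*

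*(a) The limit $L$ of every regular estimator satisfies $\operatorname{var}[L]\ge V^*$.*

*(b) If $V^*<\infty$, the EIF is $\mathbb E_n[\psi]=\Gamma(\mathcal D;1/\pi_*,q)-J$ and the efficiency bound is $V^*$. If $V^*=\infty$, there is no gradient.*

Two features of the proof are worth noting. First, (a) does not pass through (b). It uses regularity only along the tilts (2), so it holds under any definition of regularity that admits these bounded linear submodels. Second, no moment or bias condition is placed on $\hat J$, because (4) is applied only to bounded functions of it.

## 4 Efficient Estimation with Known or Unknown Logging Policies

The optimal estimator in Theorem 1 involves $q$ and $\pi_*$. KSU make it feasible by cross-fitting (Chernozhukov et al., 2018). Fix $Z\ge2$. Independently of the data, divide the observations of each logger $k$ into $Z$ parts whose sizes are within $1$ of $N\rho_k/Z$. Let fold $I_z$ collect the $z$th parts, and fit $\hat q^{(z)}$ and $\hat\pi_*^{(z)}$ on the observations outside $I_z$. The estimator is
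$$\hat J_{\rm DR}=\frac1N\sum_{z=1}^Z\sum_{i\in I_z}\hat\phi^{(z)}(X_i),\qquad \hat\phi^{(z)}=\frac{\pi^e}{\hat\pi_*^{(z)}}\big(r-\hat q^{(z)}\big)+\hat q^{(z)}(s,\pi^e).$$
Let $\|\cdot\|_2$ be the norm of $L_2(P_{\pi_*})$.

**Theorem 3** (KSU, Corollary 2 and Theorem 6). *Suppose Assumption 1 holds and $\pi^e$, $1/\pi_*$, $1/\hat\pi_*^{(z)}$ and $\hat q^{(z)}$ are uniformly bounded. Suppose that, for each $z$, the errors $\|\hat q^{(z)}-q\|_2$ and $\|\hat\pi_*^{(z)}-\pi_*\|_2$ are $o_p(1)$ and their product is $o_p(N^{-1/2})$. Then*
$$\sqrt N(\hat J_{\rm DR}-J)\xrightarrow{d}\mathcal N(0,V^*).$$

With known loggers one takes $\hat\pi_*^{(z)}=\pi_*$, and $\hat q^{(z)}$ may converge at any rate. Boundedness of $\pi^e$ is automatic for discrete actions. For continuous actions KSU's proof uses it implicitly, and without some such condition $V^*$ can be infinite. Our proof of Theorem 3 is essentially theirs, written to allow folds of unequal size.

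## 5 Conclusions and Future Directions

The finite-sample and asymptotic lower bounds for OPE with multiple loggers are two cases of inequality (4). The argument controls variances, which is what KSU's theorems assert; it does not describe the shape of the limit law as the convolution theorem does. A natural next question is whether an equally direct perturbation exists for Markov decision processes, where the policy value is no longer linear in the transition law.

## Appendix: Proofs

**Proof of Lemma 1.** We have $|v-J|\le R_{\max}$ and $|\psi_M|\le(M+1)R_{\max}$, so the factors in (2) are positive. Both distributions integrate to one by (1). Multiplying them gives $P^t_\pi=(1+t\psi_M)P_\pi$ for every $\pi$. Hence
$$J_t-J=t\,\mathbb E_{\pi^e}[r\psi_M]=t\big(\mathbb E_{\pi^e}[w_M\sigma^2]+\mathbb E[v(v-J)]\big)=tV_M.$$
The likelihood ratio of the data is $\Lambda=\prod_i\{1+t\psi_M(X_i)\}$. By independence and (1), $\mathbb E[\Lambda]=1$ and
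$$\mathbb E[\Lambda^2]=\prod_k\big(1+t^2\mathbb E_{\pi_k}[\psi_M^2]\big)^{N\rho_k}\le\exp\big(Nt^2\mathbb E_{\pi_*}[\psi_M^2]\big)\le e^{Nt^2V_M}.$$
Since $\mathbb E^t[T]-\mathbb E[T]=\operatorname{cov}(T,\Lambda)$, Cauchy–Schwarz gives (4). ∎

**Proof of Theorem 1.** We may assume that $\Gamma$ has finite variance. Its independent summands are then integrable, and they remain so under the bounded tilt. Let $f_k$ be the summand for logger $k$. By (5),
$$\sum_k\rho_k\mathbb E^t_{\pi_k}[f_k\mid s]=\mathbb E^t_{\pi^e}[r-g\mid s]+g(s,\pi^e)=\mathbb E^t_{\pi^e}[r\mid s],$$
so $\mathbb E^t[\Gamma]=J_t$. Apply Lemma 1 with $N=n$, $T=\sqrt n\,\Gamma$ and $t=\tau/\sqrt n$. With $\nu=n\operatorname{var}[\Gamma]$, we get
$$\tau^2V_M^2\le\nu\,\big(e^{\tau^2V_M}-1\big)\quad\text{for all small }\tau>0.\tag{7}$$
Dividing by $\tau^2$ and letting $\tau\to0$ gives $V_M^2\le\nu V_M$, so $V_M\le\nu$. Letting $M\to\infty$ gives $V^*\le\nu$.

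For attainment, $h=1/\pi_*$ satisfies (5), and $\Gamma(\mathcal D;1/\pi_*,q)=J+\mathbb E_n[\psi]$. Since $\mathbb E_{\pi_*}[w]=1$, the function $\psi$ is integrable under each logger, and it has mean zero as in (1). Therefore
$$n\operatorname{var}\big[\mathbb E_n[\psi]\big]=\sum_k\rho_k\mathbb E_{\pi_k}[\psi^2]=\mathbb E_{\pi_*}[\psi^2]=V^*.\tag{8}$$
∎

**Proof of Theorem 2.** (a) We may assume $\mathbb E[L^2]<\infty$. Fix $M$ and $\tau$, and let $t=\tau/\sqrt N$, which is in the range of Lemma 1 for large $N$. By regularity and (3), $\sqrt N(\hat J-J)$ converges in distribution to $L$ under the truth and to $L+\tau V_M$ under the tilt.

Let $c_B(x)=\max(-B,\min(x,B))$, and apply (4) to $T=c_B(\sqrt N(\hat J-J))$. As $c_B$ is bounded and continuous, letting $N\to\infty$ gives
$$\big(\mathbb E[c_B(L+\tau V_M)]-\mathbb E[c_B(L)]\big)^2\le\operatorname{var}[c_B(L)]\,\big(e^{\tau^2V_M}-1\big).$$
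As $B\to\infty$, dominated convergence turns this into (7) with $\nu=\operatorname{var}[L]$. Hence $\operatorname{var}[L]\ge V^*$.

(b) Let $G$ be a gradient. The tilt has $\dot J=V_M$ and $\ell=\sum_i\psi_M(X_i)$, and $\mathbb E[\ell^2]\le nV_M$ by (1). So
$$V_M^2=(\mathbb E[G\ell])^2\le n\,\mathbb E[G^2]\,V_M$$
for every $M$, whence $n\,\mathbb E[G^2]\ge V^*$. In particular, no gradient exists if $V^*=\infty$.

Now let $V^*<\infty$. By (8), $G_*=\mathbb E_n[\psi]$ meets this lower bound, and it remains to check, as KSU do, that it is a gradient. On any path,
$$\mathbb E[\psi\,(\alpha+\gamma_k+\beta)\mid s,a]=(v-J)(\alpha+\gamma_k)+w\,\mathbb E[r\beta\mid s,a].$$
Independence and (6) then give
$$\mathbb E[G_*\ell]=\sum_k\rho_k\mathbb E_{\pi_k}[\psi\,(\alpha+\gamma_k+\beta)]=\mathbb E[v\alpha]+\mathbb E_{\pi^e}[r\beta]=\dot J.$$
The minimizer is unique, since the average of two distinct minimizers would be a gradient of smaller norm. ∎

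**Proof of Theorem 3.** Fix $z$, drop it from the superscripts, and condition on the partition and on the data outside $I_z$. Put $\hat w=\pi^e/\hat\pi_*$ and $\delta=\hat q-q$. Since $\delta(s,\pi^e)=\mathbb E_{\pi_*}[w\delta\mid s]$,
$$d:=\hat\phi-J-\psi=(\hat w-w)(r-\hat q)-\big\{w\delta-\mathbb E_{\pi_*}[w\delta\mid s]\big\}.$$
Under $P_{\pi_*}$, the term in braces has mean zero and norm at most $\|w\delta\|_2$. By the boundedness assumptions, $w$ and $r-\hat q$ are bounded and $|\hat w-w|\le C|\hat\pi_*-\pi_*|$ for a constant $C$. Thus
$$\|d\|_2=o_p(1),\qquad \big|\mathbb E_{\pi_*}[d]\big|=\big|\mathbb E_{\pi_*}[(\hat w-w)\delta]\big|=o_p(N^{-1/2}).$$

The sum $\sum_{i\in I_z}d(X_i)$ has conditional variance at most $N\|d\|_2^2=o_p(N)$. The absolute value of its conditional mean is at most
$$\frac NZ\big|\mathbb E_{\pi_*}[d]\big|+\sum_k\mathbb E_{\pi_k}|d|\le\frac NZ\big|\mathbb E_{\pi_*}[d]\big|+\frac{\|d\|_2}{\min_k\rho_k}=o_p(\sqrt N).$$
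By the conditional Chebyshev inequality, the sum is $o_p(\sqrt N)$. Adding over the $Z$ folds,
$$\sqrt N(\hat J_{\rm DR}-J)=\frac1{\sqrt N}\sum_{i=1}^N\psi(X_i)+o_p(1).$$
The central limit theorem for each of the $K$ independent datasets, together with (8), gives the limit $\mathcal N(0,V^*)$. ∎
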